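# Two-Way Capacity & Dependence Balance for Fully Observed LQG Systems with Two Controllers: The Exact Region When One Controller Has a Single Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two controllers drive a linear Gaussian system, observe its state exactly, share one quadratic cost, and exchange messages through the system alone. The capacity region of this two-way channel is determined when one controller has a scalar input. The state and the other input may have any dimension. The system may be unstable, provided it is stabilizable and detectable and its noise is nondegenerate. The region is the dependence balance bound evaluated at Gaussian distributions, without time sharing.

When both inputs are scalar, the least cost of a rate pair is found in closed form. Adaptive signalling lowers this cost exactly when two coupling coefficients are nonzero, and an example is given whose capacity region differs from both of Shannon's bounds. The multiple-access region, in which an outside observer decodes both messages, is also determined when one input is scalar. For two vector inputs, inner and outer bounds are obtained. The direct part shows that the controllers may make public announcements at no net cost in rate, and uses these to hold the correlation of their inputs at its optimal value.

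## I. Introduction

Charalambous, Kourtellaris and Loyka [1] treat a controlled linear Gaussian system as a channel with feedback. Under a quadratic cost, capacity is attained by adding an independent Gaussian innovation to the optimal Linear-Quadratic-Gaussian (LQG) control law. The control law regulates the state, and the innovation carries the message.

A principal reason to signal through a plant is to reach another controller. Such a receiver has an actuator and messages of its own. This leads to the model

$$B_i=CB_{i-1}+D_1A_{1,i}+D_2A_{2,i}+V_i,\qquad i=1,\dots,n,\tag{1}$$

with average cost

$$\frac1n\sum_{i=1}^n\mathbf E\big\{\langle A_i,RA_i\rangle+\langle B_{i-1},QB_{i-1}\rangle\big\},\qquad A_i=(A_{1,i},A_{2,i}).\tag{2}$$

Here $B_i\in\mathbb R^p$. Controller $k$ chooses $A_{k,i}\in\mathbb R^{q_k}$ from its message and the past states, and must decode the other controller's message. This is a two-way channel in the sense of Shannon [2].

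Subtracting the LQG law turns (1) into a memoryless channel

$$Y=H_1Z_1+H_2Z_2+N,\qquad N\sim\mathcal N(0,\mathrm{Id}).\tag{3}$$

It turns (2) into the minimum LQG cost $\kappa_{\min}$ plus the average of $\langle Z,\Lambda Z\rangle$, where $\Lambda$ comes from the Riccati equation. Both controllers disturb the same state, so $\Lambda$ generally has off-diagonal blocks even when $R$ has none.

Under separate power constraints, independent inputs are optimal for the Gaussian two-way channel [3]. Here it pays to correlate them. Since the messages are independent, all correlation must be produced by the channel. The problem is to find how much can be sustained while both controllers communicate at full rate.

### A. Contributions

Under Assumptions II.1, the following are obtained.

i) The two-way and multiple-access capacity regions for $q_2=1$ and arbitrary $p,q_1$ (Theorem V.1).

ii) For $q_1=q_2=1$, the least cost of each pair of positive two-way rates, with exact conditions for each of Shannon's bounds to be tight (Corollary V.1).

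iii) A coding theorem which removes public announcements from a strategy without loss of net rate (Theorem III.1).

iv) Inner and outer bounds for arbitrary $q_1,q_2$ (Theorems III.2 and IV.1). For injective actuator matrices with nested ranges, they give each positively weighted two-way sum capacity at all sufficiently large costs (Corollary V.2). The general case $q_1,q_2\ge2$ is not settled.

### B. Literature Review

The results of [1] have been developed for a single controller with partial observations by Rips and Sabag [4], Chen and Gündüz [5], and Charalambous, Louka and Stavrou [6]. In [7], a leader signals a target to a follower through the plant. In these works the message travels in one direction.

Shannon [2] bounded the capacity region of a two-way channel from inside by independent inputs, and from outside by arbitrarily dependent inputs. The inner bound is tight for the Gaussian channel with separate powers [3] and under various symmetry conditions [8]. It is not tight in general [9]. Hekstra and Willems [10] strengthened the outer bound for channels with a common output by the dependence balance constraint. We know of no earlier Gaussian two-way channel whose capacity region has been determined and differs from both of Shannon's bounds.

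Ozarow [11] found the feedback capacity region of the scalar two-user Gaussian multiple-access channel. Jafar and Goldsmith [12] treated the cases in which both users, or the receiver, have one antenna. Corollary V.3 requires this of only one user.

Several earlier ideas are used below.

- The converse combines [10] with the doubling argument of Geng and Nair [13]. That argument was applied to dependence balance by Sula, Gastpar and Kramer [14] and by Gohari and Kramer [15]. The form needed here is proved in Appendix C.
- The linear part of the code follows Schalkwijk and Kailath [16] and Ozarow [11].
- Theorem III.1 is a general form of the bootstrapping that Schalkwijk [17] used for the binary multiplying channel. Recursions with shrinking blocks also appear in [18].

The main new step is to combine bootstrapping with noisy announcements, so that the dependence balance bound becomes achievable.

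### C. Discussion of Methodology and Main Results

**1) The capacity region.** For $Z\sim\mathcal N(0,\Sigma)$ in (3), put

$$I_0(\Sigma)=I(Z;Y),\qquad I_1(\Sigma)=I(Z_1;Y|Z_2),\qquad I_2(\Sigma)=I(Z_2;Y|Z_1).$$

If $q_2=1$, the rates $(r_1,r_2)$ are achievable at cost $\kappa$ if and only if some $\Sigma\succeq0$ satisfies

$$r_1\le I_1,\qquad r_2\le I_2,\qquad I_0\le I_1+I_2,\qquad \operatorname{tr}(\Lambda\Sigma)\le\kappa-\kappa_{\min}.\tag{4}$$

**2) Why the balance condition suffices.** Suppose the controllers hold Gaussian variables whose correlation, given the public past, has magnitude $\rho$. After these are sent over the channel, the magnitude becomes $\rho'$. The third inequality in (4) says that $\rho'\ge\rho$. If equality holds, the step can be repeated, as in Ozarow's scheme. Otherwise the correlation drifts away from its optimal value.

To remove the surplus, controller 1 announces a noisy version of its variable. The announcement must itself cross the channel. However, it is a function of the codeword of controller 1, so each nat spent on it gives controller 2 one nat about the message. A recursive code turns this accounting into an achievable rate.

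**3) Application example.** Let $p=q_1=q_2=1$ and $D_1=D_2=1$, with unit noise variance, $Q>0$ and $R=\varepsilon\,\mathrm{Id}$. Let $P\ge Q$ solve the Riccati equation. The cost of rate $r$, in excess of $\kappa_{\min}$, is $e^{2r}-1$ times the following factor.

| Mode of signalling | Factor |
|---|---|
| One direction, optimal | $P+\varepsilon$ |
| Both directions, independent innovations | $2(P+\varepsilon)$ |
| Both directions, optimal | $P+\varepsilon+\sqrt{\varepsilon^2+2\varepsilon P}$ |

As $\varepsilon\to0$, the ratio of the last factor to the first tends to one. With cheap control, a reply at the same rate is asymptotically free.

## II. Information Structures and Reduction to a Memoryless Channel

Logarithms are natural. Differential entropy is denoted by $h$ and discrete entropy by $\mathbb H$. Matrices on $\mathbb R^{q_1+q_2}$ are partitioned according to the two controllers, and $D=[D_1\ D_2]$.

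**Assumptions II.1.** The following hold throughout.

(i) $B_0$ is fixed, the $V_i$ are independent $\mathcal N(0,K_V)$, and $K_V\succ0$, $R\succ0$, $Q\succeq0$.

(ii) $(C,D)$ is stabilizable and $(Q^{1/2},C)$ is detectable.

(iii) $D_1\ne0$, and $D_2$ has full column rank.

**Definition II.1** (Codes and capacity regions). A code of length $n$ has independent uniform messages $W_k\in\{1,\dots,M_k\}$, independent of the noise, and measurable encoders $A_{k,i}=e_{k,i}(W_k,B^{i-1})$. In the *two-way* problem, each controller decodes the other message from its own message and $B^n$. In the *multiple-access* problem, both messages are decoded from $B^n$ alone.

A pair $(r_1,r_2)\ge0$ is achievable at cost $\kappa$ if there are codes, one for each $n$, such that $\liminf n^{-1}\log M_k\ge r_k$, the average error probability tends to zero, and the upper limit of (2) is at most $\kappa$. The sets of achievable pairs are $\mathcal C^{TW}(\kappa)$ and $\mathcal C^{MA}(\kappa)$.

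Let $P\succeq0$ be the stabilizing solution of

$$P=Q+C^TPC-C^TPD\,(R+D^TPD)^{-1}D^TPC,$$

and define

$$\Lambda=R+D^TPD,\quad \Gamma=-\Lambda^{-1}D^TPC,\quad \kappa_{\min}=\operatorname{tr}(PK_V),\quad H=K_V^{-1/2}D,\quad G=H^TH.$$

The next lemma is the usual completion of squares, which also underlies the separation principle of [1].

**Lemma II.1** (Reduction). Put $Z_i=A_i-\Gamma B_{i-1}$ and $Y_i=K_V^{-1/2}\big(B_i-(C+D\Gamma)B_{i-1}\big)$. Then the following hold.

(a) $Y_i=HZ_i+N_i$, with independent standard Gaussian $N_i$, and $Y^i$ and $B^i$ determine each other. Thus codes for (1) correspond to codes for (3) in which both controllers observe the past outputs.

(b) For a code of finite cost, the expected total cost of the first $m$ steps is

$$m\kappa_{\min}+\sum_{i=1}^m\mathbf E\langle Z_i,\Lambda Z_i\rangle+\langle B_0,PB_0\rangle-\mathbf E\langle B_m,PB_m\rangle.\tag{5}$$

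*Proof.* Part (a) follows from (1). For (b), the Riccati equation gives

$$\langle a,Ra\rangle+\langle b,Qb\rangle+\langle Cb+Da,P(Cb+Da)\rangle=\langle b,Pb\rangle+\langle a-\Gamma b,\Lambda(a-\Gamma b)\rangle.$$

Set $(a,b)=(A_i,B_{i-1})$, take expectations and sum. ∎

The sum $\sum_i\mathbf E\langle Z_i,\Lambda Z_i\rangle$ is called the *energy*. By (5), codes for (3) with energy $\delta$ per step have asymptotic cost at most $\kappa_{\min}+\delta$.

For $Z\sim\mathcal N(0,\Sigma)$, write $\Sigma_{1|2}=\operatorname{Cov}(Z_1|Z_2)$, and similarly $\Sigma_{2|1}$. Then

$$I_0(\Sigma)=\tfrac12\log\det(\mathrm{Id}+H\Sigma H^T),\qquad I_1(\Sigma)=\tfrac12\log\det(\mathrm{Id}+H_1\Sigma_{1|2}H_1^T),$$

and similarly for $I_2$. The function $I_0$ is continuous. The functions $I_1=I_0-I(Z_2;Y)$ and $I_2=I_0-I(Z_1;Y)$ are upper semicontinuous, because mutual information is lower semicontinuous under weak convergence.

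Write $Z_k=F_k\xi_k$, where $F_k$ is injective and $\xi_k$ is standard Gaussian of dimension $d_k=\operatorname{rank}\Sigma_{kk}$. Let $d=\min(d_1,d_2)$. The *canonical correlations* $\rho_1\ge\dots\ge\rho_d$ are the singular values of $\mathbf E\,\xi_1\xi_2^T$. By singular value decomposition, separate linear changes of coordinates split $\xi=(\xi_1,\xi_2)$ into independent scalar pairs with these correlations and independent unpaired coordinates.

If $\xi$ is nondegenerate, with precision (inverse covariance) matrix $J$, the same splitting shows that

$$\rho_1,\dots,\rho_d\ \text{ are the singular values of }\ J_{11}^{-1/2}J_{12}J_{22}^{-1/2}.\tag{6}$$

**Definition II.2** (Balanced and renewable covariances). A matrix $\Sigma\succeq0$ is *balanced* if $I_0\le I_1+I_2$. It is *regular* if all $\rho_j<1$. For regular $\Sigma$, let $\rho_1'\ge\dots\ge\rho_d'$ be the canonical correlations of the conditional law of $\xi$ given $Y$. Then $\Sigma$ is *renewable* if $\rho_j'\ge\rho_j$ for every $j$. When $d=0$, it is both regular and renewable.

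For regular $\Sigma$, the chain rule gives

$$I_1+I_2-I_0=I(Z_1;Z_2|Y)-I(Z_1;Z_2)=\frac12\sum_{j=1}^d\log\frac{1-\rho_j^2}{1-\rho_j'^{\,2}}.\tag{7}$$

Hence renewable covariances are balanced, and a regular balanced covariance with $d\le1$ is renewable.

## III. Realization of Correlated Input Distributions by Strategies with Announcements

In this section, a noiseless public link is added to (3). It is shown that the link can be removed, and that with its help every renewable covariance can be sustained.

### A. Removal of Public Announcements

**Definition III.1** (Strategies with announcements). A strategy of length $m$ starts from independent random seeds $\Theta_1,\Theta_2$. Its public record is $\mathcal T_t=(Y^t,U^t)$. Step $t$ consists of the following.

1. Controller $k$ applies $Z_{k,t}$, a function of $(\Theta_k,\mathcal T_{t-1})$.
2. Both controllers observe $Y_t$.
3. Controller 1 announces $U_t$, a finite-valued function of $(\Theta_1,\mathcal T_{t-1},Y_t)$.

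It is required that $\sum_t|Z_t|^2$ be bounded by one integrable function of the seeds and channel noises, even if the announcements reaching controller 2 are replaced by arbitrary values from their alphabets.

Denote the energy of the strategy by $\mathcal E$, and put

$$L_1=\sum_{t}I(\Theta_1;Y_t|\Theta_2,\mathcal T_{t-1}),\qquad L_2=\sum_{t}I(\Theta_2;Y_t|\Theta_1,\mathcal T_{t-1}),$$

$$L_0=\sum_{t}I(\Theta_1,\Theta_2;Y_t|\mathcal T_{t-1}).$$

These quantities are finite, and they count only information carried by the channel outputs. The sizes of the announcement alphabets are not restricted.

**Theorem III.1** (Announcements are free). For every strategy with announcements, the following hold.

(a) If $L_1>0$, then $\frac1m(L_1,L_2)\in\mathcal C^{TW}(\kappa_{\min}+\mathcal E/m)$.

(b) If $L_0>L_2$, then $\frac1m(L_0-L_2,L_2)\in\mathcal C^{MA}(\kappa_{\min}+\mathcal E/m)$.

The same statements hold with the controllers exchanged. Within each problem, limits and convex combinations of these triples of rates and cost are achievable.

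*Proof.* See Appendix A. ∎

### B. Renewal of Gaussian Distributions

**Theorem III.2** (Inner bounds). Let $\Sigma$ be renewable and $\kappa\ge\kappa_{\min}+\operatorname{tr}(\Lambda\Sigma)$. Then the following hold.

(a) $\mathcal C^{TW}(\kappa)$ contains every rate pair with $r_1\le I_1(\Sigma)$ and $r_2\le I_2(\Sigma)$.

(b) $\mathcal C^{MA}(\kappa)$ contains every such pair that also satisfies $r_1+r_2\le I_0(\Sigma)$.

*Proof.* See Appendix B. ∎

**Remark III.1** (Role of the announcements). It is not enough to produce inputs with covariance $\Sigma$. To attain $I_1$, the whole seed $\Theta_2$ must predict $H_1Z_1$ no better than $Z_2$ does, and symmetrically for $I_2$. Lowering the correlation by adding private noise to the inputs generally destroys this property. Lowering it by a public announcement preserves it.

## IV. Gaussian Characterization of the Dependence Balance Bound

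If $(T,Z)$ is independent of $N$ in (3), write

$$I_0(Z|T)=I(Z;Y|T),\quad I_1(Z|T)=I(Z_1;Y|Z_2,T),\quad I_2(Z|T)=I(Z_2;Y|Z_1,T).$$

The conditioning is omitted when $T$ is constant.

**Lemma IV.1** (A single Gaussian distribution suffices). If $\mathbf E|Z|^2<\infty$, there is a matrix $0\preceq\Sigma\preceq\mathbf E\,ZZ^T$ such that

$$I_0(\Sigma)=I_0(Z|T),\qquad I_1(\Sigma)\ge I_1(Z|T),\qquad I_2(\Sigma)\ge I_2(Z|T).$$

*Proof.* See Appendix C. ∎

Let $\mathcal O^{TW}(\kappa)$ be the set of rate pairs satisfying (4) for some $\Sigma\succeq0$. Define $\mathcal O^{MA}(\kappa)$ by adding to (4) the condition $r_1+r_2\le I_0$.

**Theorem IV.1** (Outer bounds). For all $p,q_1,q_2$ and $\kappa$,

$$\mathcal C^{TW}(\kappa)\subseteq\mathcal O^{TW}(\kappa),\qquad \mathcal C^{MA}(\kappa)\subseteq\mathcal O^{MA}(\kappa).$$

*Proof.* Consider codes achieving $(r_1,r_2)$ at cost $\kappa$. The terminal term in (5) is dealt with first.

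Since $R\succ0$, we have $\sum_i\mathbf E|A_i|^2=O(n)$. By detectability, some $L$ makes $C-LQ^{1/2}$ stable. Write

$$B_i=(C-LQ^{1/2})B_{i-1}+LQ^{1/2}B_{i-1}+DA_i+V_i.$$

The last three terms have total second moment $O(n)$. Therefore $\sum_{i\le n}\mathbf E|B_i|^2$ and $\sum_{i\le n}\mathbf E|Z_i|^2$ are $O(n)$. Choose an integer $m\in[n-\sqrt n,n]$ with $\mathbf E|B_m|^2=O(\sqrt n)$. By (5),

$$\frac1m\sum_{i\le m}\mathbf E\langle Z_i,\Lambda Z_i\rangle\le\kappa-\kappa_{\min}+o(1).\tag{8}$$

The outputs after time $m$ add at most $\sum_{i>m}[h(Y_i)-h(N_i)]=O(\sqrt n\log n)$ to each of the message informations below.

Let $\tau$ be uniform on $\{1,\dots,m\}$ and independent of everything else. Put $T=(\tau,Y^{\tau-1})$ and $Z=Z_\tau$. Since $Z_{k,i}$ is a function of $(W_k,Y^{i-1})$, the chain rule gives

$$I(W_1;Y^m|W_2)\le mI_1(Z|T),\qquad I(W_2;Y^m|W_1)\le mI_2(Z|T),$$

$$I(W_1,W_2;Y^m)=mI_0(Z|T).$$

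Independence of the messages implies

$$I(W_1,W_2;Y^m)\le I(W_1;Y^m|W_2)+I(W_2;Y^m|W_1).$$

Hence $I_0(Z|T)\le I_1(Z|T)+I_2(Z|T)$, which is the constraint of [10]. Fano's inequality gives $r_k\le I_k(Z|T)+o(1)$. In the multiple-access problem it also gives $r_1+r_2\le I_0(Z|T)+o(1)$.

Lemma IV.1 now provides balanced matrices $\Sigma_n$ that satisfy these rate inequalities and, by (8), the cost inequality up to $o(1)$. They are bounded because $\Lambda\succ0$. By continuity of $I_0$ and upper semicontinuity of $I_1,I_2$, any limit point satisfies all the required inequalities exactly. ∎

## V. Capacity Regions & The LQG Theory of Two-Way Signalling

### A. One Controller with a Single Input

**Theorem V.1** (Capacity regions). Suppose Assumptions II.1 hold and $q_2=1$. Then, for all $p$, $q_1$ and $\kappa$,

$$\mathcal C^{TW}(\kappa)=\mathcal O^{TW}(\kappa),\qquad \mathcal C^{MA}(\kappa)=\mathcal O^{MA}(\kappa).$$

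*Proof.* By Theorem IV.1, only achievability remains. Let $\Sigma$ be balanced. Here $d\le1$. If $\Sigma$ is regular, it is renewable by (7), and Theorem III.2 applies.

Otherwise $\rho_1=1$, so the scalar $Z_2$ is a linear function of $Z_1$. Then $I_2=0$, and balance forces $I_0=I_1$. The matrix $\operatorname{diag}(\Sigma_{1|2},0)\preceq\Sigma$ has the same three informations and is renewable. Apply Theorem III.2 to it. ∎

### B. Closed Form for Two Scalar Inputs

Let $q_1=q_2=1$ and $r_1,r_2>0$. Define

$$a_k=\frac{e^{2r_k}-1}{G_{kk}},\qquad b=|\Lambda_{12}|\sqrt{a_1a_2},$$

$$\delta_{\rm in}=\Lambda_{11}a_1+\Lambda_{22}a_2,\qquad \delta_{\rm out}=\tfrac12\Big(\delta_{\rm in}+\sqrt{\delta_{\rm in}^2-4b^2}\Big),$$

and

$$\rho^*=\min\left\{\frac b{\delta_{\rm out}},\ \frac{|G_{12}|\sqrt{a_1a_2}}{e^{r_1+r_2}-\operatorname{sgn}(\Lambda_{12}G_{12})}\right\},\qquad \delta^*=\frac{\delta_{\rm in}-2b\rho^*}{1-\rho^{*2}}.\tag{9}$$

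**Corollary V.1** (Least cost of two-way signalling). The following hold.

(a) $(r_1,r_2)\in\mathcal C^{TW}(\kappa)$ if and only if $\kappa\ge\kappa_{\min}+\delta^*$. The corresponding excess costs for Shannon's inner and outer bounds on (3) are $\delta_{\rm in}$ and $\delta_{\rm out}$.

(b) $\delta^*<\delta_{\rm in}$ if and only if $\Lambda_{12}G_{12}\ne0$.

(c) $\delta^*>\delta_{\rm out}$ if and only if the second entry of the minimum in (9) is strictly smaller than the first.

(d) If $p=1$ and $R$ is diagonal, then $\delta^*=\delta_{\rm out}$.

*Proof.* Positive rates require $\Sigma\succ0$. With $J=\Sigma^{-1}$, we have $I_k=\frac12\log(1+G_{kk}/J_{kk})$ for $k=1,2$. The precision given $Y$ is $J+G$. By (6) and (7), balance is therefore equivalent to

$$|J_{12}+G_{12}|\ge e^{I_1+I_2}|J_{12}|.$$

Increasing $J_{kk}$ preserves this inequality and lowers $\operatorname{tr}(\Lambda J^{-1})$. So we may take $I_k=r_k$, that is, $J_{kk}=1/a_k$.

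The signed correlation of the inputs is then $x=-J_{12}\sqrt{a_1a_2}$. Put $\gamma=G_{12}\sqrt{a_1a_2}$. Balance says that $x$ lies between $-\gamma/(e^{r_1+r_2}-1)$ and $\gamma/(e^{r_1+r_2}+1)$. With $\bar b=\Lambda_{12}\sqrt{a_1a_2}$, the excess cost is

$$\frac{\delta_{\rm in}+2\bar bx}{1-x^2}=\frac{\delta_{\rm in}/2+\bar b}{1-x}+\frac{\delta_{\rm in}/2-\bar b}{1+x}.$$

Both numerators on the right are positive, because $\Lambda\succ0$. This function is thus strictly convex on $(-1,1)$. Its minimum is $\delta_{\rm out}$, attained at $x=-\bar b/\delta_{\rm out}$. Moving this point to the nearest point of the allowed interval gives (9), and also (b) and (c).

By Lemma IV.1, Shannon's outer bound is the same problem without the balance constraint. For his inner bound, the inputs are independent given a time-sharing variable $T$. The rates then require $\mathbf E\operatorname{Var}(Z_k|T)\ge a_k$, so the excess cost is at least $\delta_{\rm in}$. Independent Gaussian inputs attain it.

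For (d), the case $P=0$ has $b=0$. If $P>0$, then $\Lambda=R+PK_VG$, and

$$\delta_{\rm out}\ge\tfrac12\delta_{\rm in}\ge\tfrac12PK_V\big(e^{2r_1}+e^{2r_2}-2\big)\ge PK_V\big(e^{r_1+r_2}-1\big).$$

Since $\Lambda_{12}=PK_VG_{12}$, the first entry in (9) does not exceed the second. ∎

Part (d) gives the last row of the table in Section I-C.

**Example V.1** (Neither of Shannon's bounds is tight). Let $p=2$, $C=0$, $D=R=\mathrm{Id}$, and

$$Q=\begin{pmatrix}4&4\\4&4\end{pmatrix},\qquad K_V^{-1}=\begin{pmatrix}1&1/4\\1/4&1\end{pmatrix}.$$

Then $\Lambda=R+Q$ and $G=K_V^{-1}$. For $r_1=r_2=r>0$ and $a=e^{2r}-1$, formula (9) gives $\rho^*=1/4$ and

$$\delta_{\rm out}=8a\ <\ \delta^*=\tfrac{128}{15}\,a\ <\ \delta_{\rm in}=10a.$$

### C. Further Consequences for Vector Inputs

**Remark V.1** (Largest gain from adaptation). In any dimension, $\Sigma$ dominates both $\operatorname{diag}(\Sigma_{1|2},0)$ and $\operatorname{diag}(0,\Sigma_{2|1})$. The first fact gives the first row of the table in Section I-C. Together, the two facts show that independent innovations with covariances $\Sigma_{1|2},\Sigma_{2|1}$ attain any achievable two-way pair with at most twice its least excess cost. The table shows that the factor two cannot be reduced.

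**Corollary V.2** (Nested actuator ranges). Let $q_1,q_2$ be arbitrary. Suppose $D_1$ also has full column rank and $\operatorname{range}D_2\subseteq\operatorname{range}D_1$. Fix $\mu_1,\mu_2>0$. For all sufficiently large $\delta=\kappa-\kappa_{\min}$,

$$\max_{\mathcal C^{TW}(\kappa)}(\mu_1r_1+\mu_2r_2)=\max_{\Sigma\succeq0:\ \operatorname{tr}(\Lambda\Sigma)\le\delta}\big(\mu_1I_1(\Sigma)+\mu_2I_2(\Sigma)\big).$$

*Proof.* By Theorems III.2 and IV.1, it suffices to show that a maximizer $\Sigma$ on the right is renewable. Comparison with a multiple of $\delta\,\mathrm{Id}$ shows that the maximum is at least $\frac12(\mu_1q_1+\mu_2q_2)\log\delta-O(1)$. Since $\Sigma=O(\delta)$, all eigenvalues of $\Sigma_{1|2}$ and $\Sigma_{2|1}$ must be at least a fixed positive multiple of $\delta$.

Thus $J=\Sigma^{-1}$ exists, and its diagonal blocks, hence $J$ itself, are $O(1/\delta)$. The condition number of $\Sigma$ is bounded, so $\rho_1$ stays bounded away from one. On the other hand, $J+G\to G$. By (6), the $\rho_j'$ tend to the singular values of $G_{11}^{-1/2}G_{12}G_{22}^{-1/2}$, which all equal one by the range condition. ∎

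**Corollary V.3** (Multiple access with separate powers). Consider (3) as a multiple-access channel with feedback, with $H_1,H_2\ne0$, scalar $Z_2$, and average power limits $\pi_1,\pi_2$. Its capacity region is the union of the sets

$$\{(r_1,r_2)\ge0:\ r_1\le I_1,\ r_2\le I_2,\ r_1+r_2\le I_0\}$$

over balanced $\Sigma$ with $\operatorname{tr}\Sigma_{kk}\le\pi_k$ for $k=1,2$.

*Proof.* Use the converse of Theorem IV.1 with $m=n$. Both power limits pass to $\Sigma$, because Lemma IV.1 gives $\Sigma\preceq\mathbf E\,ZZ^T$. For the direct part, follow the proof of Theorem V.1, replacing the energy in Appendices A and B by the pair of input energies. Step 4 of Appendix A then uses four deterministic codes instead of three. ∎

## VI. Conclusion

When two controllers observe the state of an LQG system and one of them has a single input, dependence balance is the only restriction beyond Shannon's outer bound. The LQG control law still separates from the coding problem. However, the optimal innovations are in general correlated, and the channel must renew their correlation at every step.

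For two vector inputs, the converse constrains the sum in (7), whereas the code needs each of its terms to be nonnegative. Whether a surplus in one canonical pair can make up a deficit in another remains open.

## Appendix

### A. Proof of Theorem III.1

Two standard results are used. Both hold on Borel alphabets, by the law of large numbers for information densities [19].

- **Random coding.** Let $r<I(X;X')<\infty$. A codebook of $\lceil e^{\ell r}\rceil$ independent words drawn from $\mathbf P_X^{\otimes\ell}$, used on the memoryless channel $\mathbf P_{X'|X}$, has vanishing average error probability.
- **Random binning** [20]. Let $(U_j,X_j)$ be i.i.d., with $U_j$ finite-valued, and let $r>\mathbb H(U|X)$. Then $U^\ell$ can be recovered with vanishing error probability from $X^\ell$ and its index in a random partition into $\lceil e^{\ell r}\rceil$ bins.

Part (a) is proved first.

**Step 1: A cone of achievable vectors.** Temporarily allow common randomness, known to all parties. Let $\mathcal K$ be the set of $x\in[0,\infty)^4$ for which there are two-way codes for (3), indexed by $\ell=1,2,\dots$, with vanishing error probability and

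$$\log M_k\ge\ell x_k-o(\ell)\ \ (k=1,2),\qquad \text{length}\le\ell x_3+o(\ell),\qquad \text{energy}\le\ell x_4+o(\ell).$$

These codes have no public link. Reindexing, concatenation and a diagonal argument show that $\mathcal K$ is a closed convex cone. The aim is to prove that $v=(L_1,L_2,m,\mathcal E)$ belongs to $\mathcal K$.

Put

$$\Delta_t=\mathbb H(U_t|\Theta_2,\mathcal T_{t-1},Y_t),\qquad \Delta=\sum_t\Delta_t.$$

We may assume $\Delta>0$, by adding an unused fair coin to $\Theta_1$ and to $U_1$. Since $U_t$ is a function of $(\Theta_1,\mathcal T_{t-1},Y_t)$, the chain rule gives

$$I(\Theta_1;\mathcal T_m|\Theta_2)=L_1+\Delta,\qquad I(\Theta_2;\mathcal T_m|\Theta_1)=L_2.\tag{10}$$

**Step 2: If $w\in\mathcal K$ and $w_1=\Delta$, then $v+w\in\mathcal K$.** Fix a small $\eta>0$. Give the controllers independent random codebooks, of sizes $\lceil e^{\ell(L_1+\Delta-\eta)}\rceil$ and $\lceil e^{\ell(L_2-\eta)}\rceil$. A codeword of controller $k$ consists of $\ell$ independent copies of $\Theta_k$. Using the selected codewords as seeds, run $\ell$ copies of the strategy side by side.

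After the channel uses of step $t$, pause all copies. Controller 1 assigns its $\ell$ announcements to one of $\lceil e^{\ell(\Delta_t+\eta)}\rceil$ random bins. It sends the bin index over further channel uses, by an inner code realizing

$$\frac{\Delta_t+2\eta}{\Delta}\,w\in\mathcal K.$$

The index is first shifted by a fresh common uniform variable, modulo the size of the inner message set. In the opposite direction, the inner code carries a fresh part of the message of controller 2. Its two messages are thus independent and uniform, so it has its nominal error probability and energy whatever happened earlier. Controller 2 estimates the announcements from the decoded index and its own data, and the copies resume.

Compare this with an ideal run, on the same seeds and noises, in which controller 2 receives the true announcements. In the ideal run the copies are i.i.d. The two runs coincide unless an inner code fails or a bin decoder fails on the ideal data. There are $2m$ such events, each of vanishing probability.

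In the ideal run, controller 2 sees the memoryless channel $\Theta_1\mapsto(\Theta_2,\mathcal T_m)$, and controller 1 sees $\Theta_2\mapsto(\Theta_1,\mathcal T_m)$. By (10) and random coding, both codewords are decoded with vanishing error probability.

It remains to bound the energy of the copies. Let $\zeta_j$ be the integrable bound of Definition III.1 for copy $j$. The energy is at most

$$\ell\mathcal E+\|\Lambda\|\sum_{j\le\ell}\mathbf E\big[\zeta_j\,\mathbf 1\{\text{the runs differ}\}\big]=\ell\mathcal E+o(\ell),$$

because the $\zeta_j$ have one common integrable law. The inner codes together realize $(1+2m\eta/\Delta)w$, and their first coordinate is spent on the bin indices. Adding the other contributions and letting $\eta\to0$ gives

$$(L_1+\Delta,\ L_2+w_2,\ m+w_3,\ \mathcal E+w_4)=v+w\in\mathcal K.$$

**Step 3: Iteration.** Since $H_1\ne0$, ordinary one-way Gaussian codes give some $w^0\in\mathcal K$ with $w^0_1=\Delta$. Define

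$$w^{j+1}=\frac{\Delta}{L_1+\Delta}\,(v+w^j).$$

By Step 2 and induction, every $w^j$ lies in $\mathcal K$ and has first coordinate $\Delta$. Since $L_1>0$, the recursion is a contraction, with limit $(\Delta/L_1)v$. As $\mathcal K$ is a closed cone, $v\in\mathcal K$.

**Step 4: Removal of common randomness.** Consider codes realizing any point of $\mathcal K$ with positive third coordinate. By Carathéodory's theorem, the pair (energy, error probability) of the code with index $\ell$ is a convex combination of the corresponding pairs of three deterministic codes. Let the weights be $\lambda_j$.

Concatenate $\lfloor K\lambda_j\rfloor$ copies of code $j$. The result carries at least $K-3$ message pairs. Its energy and error probability are at most $K$ times those of the random code. For a prescribed length $n$, let $K\to\infty$ slowly enough that this error bound vanishes, choose $\ell$ so that $K$ blocks occupy $n-o(n)$ steps, and pad with $Z=0$.

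Lemma II.1 now gives (a). The assertion about limits and convex combinations follows because $\mathcal K$ is closed and convex.

**Step 5: Multiple access.** Define $\mathcal K$ by multiple-access codes, and take

$$\Delta_t=\mathbb H(U_t|\mathcal T_{t-1},Y_t),\qquad v=(L_0-L_2,L_2,m,\mathcal E).$$

The observer decodes the inner codes and the bins. Controller 2 sees the same outputs and repeats these computations. In place of (10),

$$I(\Theta_1;\mathcal T_m)=L_0-L_2+\Delta,\qquad I(\Theta_2;\mathcal T_m|\Theta_1)=L_2.$$

The observer decodes the first codeword from the records, and then the second from the records and the first codeword. Steps 2–4 hold with $L_0-L_2$ in place of $L_1$. Since $H_2\ne0$, the controllers may also be exchanged. ∎

### B. Proof of Theorem III.2

Let $F=\operatorname{diag}(F_1,F_2)$ and $\xi$ be as in Section II.

**Step 1: Linear schemes.** Controller $k$ owns a finite-dimensional vector $\theta_k$, and $\theta=(\theta_1,\theta_2)$ is Gaussian with precision $J_0\succ0$. For now the two vectors may be dependent and the announcements real-valued. For deterministic matrices $S_{k,t}$ and $O_t$, set

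$$s_t=(S_{1,t}\theta_1,\ S_{2,t}\theta_2),\qquad Z_t=Fs_t-c_t,\qquad c_t=\mathbf E[Fs_t|\mathcal T_{t-1}],$$

$$U_t=O_t\theta_1+N_t'.$$

The $N_t'$ are independent standard Gaussian vectors. The seeds are $\Theta_1=(\theta_1,N_1',\dots,N_m')$ and $\Theta_2=\theta_2$.

Since $c_t$ is public, the record is equivalent to the observations $U_t$ and

$$\tilde Y_t=Y_t+Hc_t=HFs_t+N_t.$$

Given $\mathcal T_{t-1}$, the vector $\theta$ is therefore Gaussian with precision

$$J_0+\Pi_t,\qquad \Pi_t\succeq0,\tag{11}$$

where $\Pi_t$ depends on the gain matrices but not on $J_0$. Given $\theta_1$ and the record, the past $N'$ are known and the future ones are independent of $\theta_2$. So conditioning $Z_{2,t}$ on $\Theta_1$ is the same as conditioning it on $\theta_1$.

**Step 2: Exact renewal.** Suppose $\theta$ consists of a pair $s_1$ distributed as $\xi$, together with a stock of $md$ independent standard Gaussian scalars for each controller. The gains are chosen to maintain the following property.

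> After an invertible linear change of each controller's coordinates, $\theta$ consists of $s_t$, discarded coordinates, and unused stock. Given $\mathcal T_{t-1}$, these three groups are independent, $s_t$ has the covariance of $\xi$, and the stock has its original law.

Assume this holds at time $t$. The observation $\tilde Y_t$ involves only $s_t$ and fresh noise. It preserves the independence of the groups and changes the canonical correlations of $s_t$ to the $\rho_j'$. Change each controller's coordinates so that, conditionally, $s_t$ splits into independent pairs with unit variances and correlations $\rho_j'$, and independent unpaired coordinates. Treat pair $j$ as follows.

- If $\rho_j=0$, discard the pair and replace it from the stock.
- If $\rho_j>0$, controller 1 announces $\beta_j$ times its member of the pair, plus a standard Gaussian noise. This adds $\beta_j^2$ to one diagonal entry of the pair's precision matrix. By (6), the correlation becomes
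$$\frac{\rho_j'}{\sqrt{1+\beta_j^2(1-\rho_j'^{\,2})}}.$$
Since $0<\rho_j\le\rho_j'<1$, a finite $\beta_j\ge0$ makes this equal to $\rho_j$.

Rescaling the coordinates gives $s_{t+1}$ and restores the property. As $F_1,F_2$ are injective, at every step

$$\operatorname{Cov}(Z_t|\mathcal T_{t-1})=\Sigma,\quad \operatorname{Cov}(Z_{1,t}|\Theta_2,\mathcal T_{t-1})=\Sigma_{1|2},\quad \operatorname{Cov}(Z_{2,t}|\Theta_1,\mathcal T_{t-1})=\Sigma_{2|1}.\tag{12}$$

**Step 3: An approximate initial law suffices.** Keep the gains fixed and replace $J_0$ by a matrix between $(1-\epsilon)J_0$ and $(1+\epsilon)J_0$. Compute $c_t$ under the new law. Since $\Pi_t\succeq0$, each precision (11) stays within the same factors of its old value. So do its diagonal blocks, which are the precisions of $\theta_1$ given $\theta_2$ and of $\theta_2$ given $\theta_1$.

Each covariance in (12) therefore lies between $(1+\epsilon)^{-1}$ and $(1-\epsilon)^{-1}$ times its old value, uniformly in $t$. The contribution of a step to $L_k$ is within $\frac p2\log\frac1{1-\epsilon}$ of $I_k(\Sigma)$, for $k=0,1,2$. Its energy is at most $\operatorname{tr}(\Lambda\Sigma)/(1-\epsilon)$.

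**Step 4: Starting from independent seeds.** Nothing is needed if $d=0$. Otherwise, let $g$ be the largest inner product of unit vectors $y_k\in\operatorname{range}H_k$. We first show that $\rho_1\le g$.

Let $J$ be the precision of $\xi$. Its precision given $Y$ is $J'=J+F^TGF$. By (6), there are $u_1,u_2$ with $\langle u_k,J'_{kk}u_k\rangle=1$ and $\langle u_1,J'_{12}u_2\rangle=\rho_1'$. Put

$$\alpha_k=\langle u_k,J_{kk}u_k\rangle^{1/2},\qquad \gamma_k=|H_kF_ku_k|,$$

so that $\alpha_k^2+\gamma_k^2=1$. Renewability and the Cauchy–Schwarz inequality give

$$\rho_1\le\rho_1'\le\rho_1\alpha_1\alpha_2+g\gamma_1\gamma_2\le\rho_1\alpha_1\alpha_2+g(1-\alpha_1\alpha_2).$$

Since $H_2F_2$ is injective, $\gamma_2>0$ and hence $\alpha_1\alpha_2<1$. It follows that $\rho_1\le g$.

Now let the controllers hold independent standard Gaussian scalars $x_1,x_2$. Use the channel once with $H_kZ_k=\sqrt a\,x_ky_k$, where $y_1,y_2$ attain $g$. The conditional precision of $(x_1,x_2)$ is

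$$\begin{pmatrix}1+a&ag\\ag&1+a\end{pmatrix}.$$

The magnitude of their correlation is $ag/(1+a)$, which can be made arbitrarily close to any $\rho_j$. Thus at most $d$ preliminary uses, followed by local rescalings and sign changes, give an initial conditional law that satisfies Step 3. Its mean is public and is removed by $c_t$. The energy of these uses depends on $\epsilon$ but not on $m$.

In all cases, add one more use in which controller 1 alone sends a fresh Gaussian variable, in a direction outside $\ker H_1$. This ensures $L_1>0$ and

$$L_0-L_2=\sum_tI(\Theta_1;Y_t|\mathcal T_{t-1})>0.$$

**Step 5: Finite announcements.** Replace each $U_t$ by a finite-valued quantization $[U_t]$. Compute $c_t$ by the same linear formula in the past $\tilde Y$ and the preliminary outputs, with $[U]$ in place of $U$. The variables $\tilde Y_t$ and $U_t$ are unchanged. For fixed $m$, the inputs converge in mean square to the original inputs as $[U_t]\to U_t$ in mean square. So the energy increases by at most one for a fine enough quantizer.

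Each summand of $L_0,L_1,L_2$ is a conditional entropy of $\tilde Y_t$, minus $h(N_t)$. Quantization only weakens the conditioning, so $L_0$ and $L_1$ do not decrease. The quantity $L_2$ is unchanged, because $\Theta_1$ determines all the $U_t$.

Even if the controllers use different values of the announcements, all inputs are linear in the seeds, the noises and those bounded values. The integrability condition of Definition III.1 therefore holds.

**Step 6: Conclusion.** Apply Theorem III.1, then let $m\to\infty$, and then $\epsilon\to0$. This proves (a), and shows that $(I_0-I_2,I_2)$ is achievable in the multiple-access problem. Letting controller 2 make the announcements gives $(I_1,I_0-I_1)$. Since $\Sigma$ is balanced, convex combinations of these two points dominate every pair in (b). ∎

### C. Proof of Lemma IV.1

Assume first that $H$ is injective. For $\nu_0\in\mathbb R$, $\nu_1,\nu_2>0$ and $\Omega\succ0$, define a functional of the law of an input $X$ with finite second moment by

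$$\Phi(X)=\sum_{k=0}^2\nu_kI_k(X)-\mathbf E\langle X,\Omega X\rangle.$$

Let $\Phi^*\ge0$ be its supremum.

**Step 1: A maximizer exists.** We have

$$0\le I_k(X)\le I_0(X)\le\tfrac p2\log\big(1+\|H\|^2\,\mathbf E|X|^2\big).$$

Hence $\Phi^*$ is finite, and maximizing sequences have bounded second moments and are tight.

Consider a weakly convergent sequence with bounded second moments. Relative entropy and mutual information are lower semicontinuous. In particular, so is $I_0$. With $\mathsf L$ the product Laplace law on $\mathbb R^p$,

$$h(Y)=\mathbf E\|Y\|_1+p\log2-D_{\rm KL}(\mathbf P_Y\|\mathsf L).$$

The first term converges by uniform integrability, so $I_0=h(Y)-h(N)$ is also upper semicontinuous. Then $I_1=I_0-I(X_2;Y)$ and $I_2$ are upper semicontinuous, while the quadratic term is lower semicontinuous. Thus $\Phi$ is upper semicontinuous along such sequences, and a maximizer exists.

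The informations are invariant under translation of $X$. Consequently, for every $X$,

$$\Phi(X)\le\Phi^*-\langle\mathbf EX,\Omega\,\mathbf EX\rangle.\tag{13}$$

In particular, maximizers are centered.

**Step 2: There is exactly one Gaussian maximizer.** Let $X',X''$ be independent maximizers, sent over independent channels. Put $X^\pm=(X'\pm X'')/\sqrt2$, and define $Y^\pm$ similarly. Then $Y^\pm=HX^\pm+N^\pm$, where $N^\pm$ are independent standard Gaussian vectors, independent of the inputs.

Rotation invariance of entropy and the chain rule give

$$I_0(X')+I_0(X'')=I_0(X^+)+I_0(X^-|Y^+).$$

They also give

$$I_1(X')+I_1(X'')=h(Y^+,Y^-|X_2^+,X_2^-)-2h(N)\le I_1(X^+)+I_1(X^-|Y^+),$$

and the same for $I_2$. The sum of the quadratic terms is unchanged by the rotation. Put $\hat X=\mathbf E[X^-|Y^+]$ and apply (13) to the conditional laws of $X^-$. Then

$$2\Phi^*\le\Phi(X^+)+\Phi^*-\mathbf E\langle\hat X,\Omega\hat X\rangle.$$

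Therefore $X^+$ is a maximizer and $\hat X=0$.

By iteration, the normalized sum of $2^j$ independent copies of a maximizer is a maximizer. The central limit theorem and upper semicontinuity then give a Gaussian maximizer. Moreover, $\hat X=0$ implies

$$0=\mathbf E\,Y^+(X^-)^T=\tfrac12H\big(\operatorname{Cov}X'-\operatorname{Cov}X''\big).$$

Since $H$ is injective, all maximizers have the same covariance, denoted by $\Sigma(\nu,\Omega)$.

**Step 3: Choice of the multipliers.** Put $\bar I_k=I_k(Z|T)$ and $\bar\Sigma=\mathbf E\,ZZ^T$. Averaging $\Phi\le\Phi^*$ over the conditional laws of $Z$ shows that

$$\phi(\nu,\Omega):=\Phi^*-\sum_k\nu_k\bar I_k+\operatorname{tr}(\Omega\bar\Sigma)\ge0.$$

The function $\phi$ is finite and convex on an open set, hence continuous. With $\Sigma=\Sigma(\nu,\Omega)$, one subgradient is

$$\big((I_k(\Sigma)-\bar I_k)_{k=0,1,2},\ \bar\Sigma-\Sigma\big).\tag{14}$$

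This subgradient is continuous in $(\nu,\Omega)$. Indeed, along a sequence of multipliers converging within the domain, the maximizing covariances are bounded. By upper semicontinuity, each limit point is the unique Gaussian maximizer for the limiting multipliers. The sum $\nu_1I_1+\nu_2I_2$ then converges to its value at that maximizer. Both terms are upper semicontinuous with positive weights, so each converges. Hence $\phi$ is differentiable, with gradient (14).

For $\epsilon>0$, the function

$$\phi+\epsilon\Big[\sqrt{1+\nu_0^2}+\sum_{k=1}^2(\nu_k-\log\nu_k)+\operatorname{tr}\Omega-\log\det\Omega\Big]$$

has compact sublevel sets and thus an interior minimum. Setting its gradient to zero gives a covariance $\Sigma$ with

$$|I_0(\Sigma)-\bar I_0|\le\epsilon,\qquad I_k(\Sigma)\ge\bar I_k-\epsilon\ \ (k=1,2),\qquad \Sigma\preceq\bar\Sigma+\epsilon\,\mathrm{Id}.$$

A limit point as $\epsilon\to0$ proves the lemma for injective $H$.

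**Step 4: General $H$.** Append the rows $\eta\,\mathrm{Id}$ to $H$, with independent standard Gaussian noise on the new outputs. The new matrix is injective. Each information, conditional or not, increases by an amount between $0$ and $\frac12\eta^2$ times the second moment of the input. Apply Step 3 and take a limit point as $\eta\to0$. ∎

## References

[1] C. D. Charalambous, C. Kourtellaris and S. Loyka, "Capacity achieving distributions & information lossless randomized strategies for feedback channels with memory: The LQG theory of directed information—Part II," arXiv:1604.01056, 2016.

[2] C. E. Shannon, "Two-way communication channels," *Proc. 4th Berkeley Symp. Math. Statist. Probab.*, 1961.

[3] T. S. Han, "A general coding scheme for the two-way channel," *IEEE Trans. Inf. Theory*, 1984.

[4] A. Rips and O. Sabag, "Communication over LQG control systems: A convex optimization approach to capacity," arXiv:2509.17002, 2025.

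[5] G. Chen and D. Gündüz, "Implicit communication in linear quadratic Gaussian control systems," arXiv:2509.16146, 2025.

[6] C. D. Charalambous, S. Louka and P. A. Stavrou, "Information-theoretic meta dynamic programming for signalling and control of POMDPs," arXiv:2606.17743, 2026.

[7] G. Chen and D. Gündüz, "The control plant as a communication channel: Implicit communication for decentralized LQG control," arXiv:2605.01903, 2026.

[8] J.-J. Weng, L. Song, F. Alajaji and T. Linder, "Capacity of two-way channels with symmetry properties," *IEEE Trans. Inf. Theory*, 2019.

[9] G. Dueck, "The capacity region of the two-way channel can exceed the inner bound," *Information and Control*, 1979.

[10] A. P. Hekstra and F. M. J. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inf. Theory*, 1989.

[11] L. H. Ozarow, "The capacity of the white Gaussian multiple access channel with feedback," *IEEE Trans. Inf. Theory*, 1984.

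[12] S. A. Jafar and A. J. Goldsmith, "On the capacity of the vector MAC with feedback," *European Trans. Telecommunications*, 2006.

[13] Y. Geng and C. Nair, "The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages," *IEEE Trans. Inf. Theory*, 2014.

[14] E. Sula, M. Gastpar and G. Kramer, "Sum-rate capacity for symmetric Gaussian multiple access channels with feedback," *IEEE Trans. Inf. Theory*, 2020.

[15] A. Gohari and G. Kramer, "Dependence balance and capacity bounds for multiterminal communication and wiretap channels," preprint.

[16] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback—I: No bandwidth constraint," *IEEE Trans. Inf. Theory*, 1966.

[17] J. P. M. Schalkwijk, "On an extension of an achievable rate region for the binary multiplying channel," *IEEE Trans. Inf. Theory*, 1983.

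[18] J. M. Ooi and G. W. Wornell, "Fast iterative coding techniques for feedback channels," *IEEE Trans. Inf. Theory*, 1998.

[19] T. S. Han, *Information-Spectrum Methods in Information Theory*, Springer, 2003.

[20] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, 1973.
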